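# SHATTERING WITH VARIABLE MARGINS AND UNIFORM DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let the margin in the definition of shattering depend on the function and on the point, and prescribe only its mean size. The resulting dimension is at most the usual one. For a uniformly bounded class, it determines the $L_2$ entropy under each individual measure, within one logarithmic factor and a constant change of scale. The underlying inequality contains the $L_2$ entropy bounds of Talagrand, Mendelson–Vershynin and Rudelson–Vershynin. For countable uniformly bounded classes, we obtain a necessary condition and a sufficient condition for the uniform Donsker property that differ by a factor $\log\log(1/\varepsilon)$. This factor cannot be lowered in the sufficient condition. When boxes are shattered in place of points, we obtain a single condition that is both necessary and sufficient.

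**1. Introduction.** Under suitable measurability, a class of sets satisfies the central limit theorem uniformly over the underlying distribution exactly when it does not shatter arbitrarily large sets. For classes of functions, the known shattering conditions are either necessary or sufficient for this uniform Donsker property, but not both. They rest on a comparison between shattering and entropy, and the purpose of this paper is to strengthen that comparison.

Let $\mathcal F$ be a nonempty class of real measurable functions on $\Omega$. It *$\varepsilon$-shatters* the points $x_1,\dots,x_n$ if there are levels $c_1,\dots,c_n$ such that, for each $A\subset\{1,\dots,n\}$, some $f\in\mathcal F$ satisfies $f(x_i)\le c_i$ for $i\in A$ and $f(x_i)\ge c_i+\varepsilon$ for $i\notin A$. The supremum of such $n$ is denoted by $S_{\mathcal F}(\varepsilon)$.

Throughout, $\gamma$ is a probability measure with $\mathcal F\subset L_2(\gamma)$, and $\|\cdot\|$ is the norm of $L_2(\gamma)$. We write $D(\varepsilon,\gamma)$ for the supremum of the cardinalities of the $\varepsilon$-separated subsets of $\mathcal F$. We write $D(\varepsilon)$ for the supremum of $D(\varepsilon,\gamma)$ over finitely supported $\gamma$, so that $\log D(\varepsilon)$ is the Koltchinskii–Pollard entropy. The letter $K$ denotes a universal constant and $K(\alpha)$ a constant depending only on $\alpha$. Both may change from line to line.

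Consider a positive nonincreasing function $\xi$ such that, for some $\alpha\ge1$,

$$\frac12\Big(\frac xy\Big)^{\alpha}\le\frac{\xi(y)}{\xi(x)}\le2\Big(\frac xy\Big)^{1/\alpha},\qquad 0<x<y.\tag{1.1}$$

Talagrand [12, Theorem 1.5] proved that if $\xi$ is continuous, $S_{\mathcal F}\le\xi$, and $\mathcal F$ is uniformly bounded with diameter $\Delta$ for the uniform norm, then

$$\log D(\varepsilon)\le\xi(\varepsilon)\big(\log(4\Delta/\varepsilon)\big)^{K(\alpha)},\qquad\varepsilon<\Delta.\tag{1.2}$$

Mendelson and Vershynin [9] obtained the bound $KS_{\mathcal F}(\varepsilon/K)\log(2\Delta/\varepsilon)$ without regularity. Rudelson and Vershynin [11] removed the logarithm and the boundedness assumption when $S_{\mathcal F}$ is regular. They also showed that $\int\sqrt{\log D}$ and $\int\sqrt{S_{\mathcal F}}$ are always of the same order. For bounded, suitably measurable classes this gives

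$$\int_0^\infty\sqrt{S_{\mathcal F}(\varepsilon)}\,d\varepsilon<\infty\ \Longrightarrow\ \mathcal F\text{ is uniform Donsker}\ \Longrightarrow\ S_{\mathcal F}(\varepsilon)=O(\varepsilon^{-2}).\tag{1.3}$$

The recent papers [1, 3] optimize the ratio between the scales of covering and of shattering, a question we do not pursue.

All these bounds are the same for every measure, however small the entropy under that measure may be. Moreover, the two ends of (1.3) are more than a factor $\log^2(1/\varepsilon)$ apart, and no condition on $S_{\mathcal F}$ can close this gap. To see this, let $a_k=(k\log(k+1))^{-1/2}$ and consider two classes on the positive integers:

$$\{f\text{ finitely supported};\ f(k)\in\{0,a_k\}\text{ for all }k\},\qquad\{a_n1_A;\ n\ge1,\ A\subset\{1,\dots,n\}\}.\tag{1.4}$$

Both have shattering function $\operatorname{card}\{k;\ a_k\ge\varepsilon\}$, but only the second is uniform Donsker (see Section 2). A finer notion is therefore needed.

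DEFINITION 1.1. A *margin* on a finite set $Z$ of functions is a family $r=(r_f)_{f\in Z}$ of nonnegative measurable functions. The points $x_1,\dots,x_n$ are *shattered with margin $r$* if there are levels $c_1,\dots,c_n$ such that, for each $A\subset\{1,\dots,n\}$, some $f\in Z$ satisfies

$$f(x_i)+r_f(x_i)\le c_i\quad(i\in A),\qquad f(x_i)-r_f(x_i)>c_i\quad(i\notin A).$$

We denote by $d(r)$ the largest such $n$.

DEFINITION 1.2. Let $\mu$ be a probability on $\mathcal F$ with finite support $Z$. The *size* of a margin $r$ on $Z$ is $\int\|r_f\|\,d\mu(f)$. We set

$$S_{\gamma,\mu}(\varepsilon)=\min\{d(r);\ r\text{ has size}\le\varepsilon\},\qquad S_\gamma(\varepsilon)=\sup_\mu S_{\gamma,\mu}(\varepsilon).$$

To bound $S_{\gamma,\mu}$ from above it suffices to exhibit one margin. The classical theory uses the constant margin.

PROPOSITION 1.3. *For every $\gamma$ and $\varepsilon>0$,*

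$$S_\gamma(\varepsilon)\le\min\big(S_{\mathcal F}(2\varepsilon),\ \log_2D(\varepsilon,\gamma)\big).$$

Our main result is that this smaller quantity still controls the entropy.

THEOREM 1.4. *For every class $\mathcal F\subset L_2(\gamma)$ and every $\varepsilon>0$, with $s=S_\gamma(\varepsilon/200)$,*

$$\log D(\varepsilon,\gamma)\le24\int_{\varepsilon/800}^\infty\min\big(s,S_{\mathcal F}(t)\big)\frac{dt}t.\tag{1.5}$$

*In particular, if $\mathcal F$ has finite diameter $\Delta$ for the uniform norm and $\varepsilon\le\Delta$, then*

$$S_\gamma(\varepsilon)\log2\le\log D(\varepsilon,\gamma)\le24\,S_\gamma(\varepsilon/200)\log(800\Delta/\varepsilon).\tag{1.6}$$

*If instead $S_{\mathcal F}\le\xi$, where $\xi$ satisfies (1.1), then*

$$\log D(\varepsilon,\gamma)\le K(\alpha)\,s\log\Big(e+\frac{\xi(\varepsilon)}s\Big)\le K(\alpha)\,\xi(\varepsilon),\tag{1.7}$$

*the middle term being $0$ when $s=0$.*

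Since $s\le S_{\mathcal F}(\varepsilon/100)$, the theorem implies (1.2) and the upper bounds of [9, 11] quoted above. In addition, (1.6) is two-sided for each measure separately. The theorem also finds more structure in a large separated family: shattered sets persist whatever margin of small mean size is imposed. For sets this has a concrete form.

COROLLARY 1.5. *Suppose that any two of the $M\ge2$ rows of a $0$–$1$ matrix differ in a proportion at least $\delta>0$ of the columns. Then there is $n\ge\log M/(K\log(2/\delta))$ such that a proportion at least $\delta/K$ of the entries is covered by entry-disjoint $2^n\times n$ submatrices, each having all $2^n$ possible rows.*

The logarithm in (1.6) cannot be removed by assuming that $S_\gamma$ has a regular majorant. If $\mathcal F$ consists of the indicators of $m$ points and $\gamma$ is uniform on these points, then $S_\gamma\le1$, and $S_\gamma(\varepsilon)=0$ for $\varepsilon\ge m^{-1/2}$. Yet $D(m^{-1/2},\gamma)=m$. This entropy is detected if several points are tested together.

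DEFINITION 1.6. A *box* is a set of functions of the form $\{g;\ g(x_l)\in I_l\text{ for }l\le k\}$, where $k$ is finite and the $I_l$ are closed intervals, possibly unbounded. Given a margin $r$ on $Z$, the *tube* of $f\in Z$ is $\{g;\ |g-f|\le r_f\}$. The boxes $W_1,\dots,W_n$ are *shattered with margin $r$* if, for each $A\subset\{1,\dots,n\}$, some tube is contained in $W_i$ for $i\in A$ and is disjoint from $W_i$ for $i\notin A$. We denote by $b(r)$ the largest such $n$. We define $B_{\gamma,\mu}$ and $B_\gamma$ as in Definition 1.2, with $b(r)$ in place of $d(r)$.

Definition 1.1 corresponds to the boxes $\{g;\ g(x)\le c\}$, so $d(r)\le b(r)$. Let $G$ be the centered Gaussian process on $L_2(\gamma)$ with covariance $\int fg\,d\gamma$. Let $w_\gamma$ be the supremum of $E\max_{f\in Z}G(f)$ over finite $Z\subset\mathcal F$.

THEOREM 1.7. *For every class $\mathcal F\subset L_2(\gamma)$ and every $\varepsilon>0$,*

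$$B_\gamma(\varepsilon)\log2\le\log D(\varepsilon,\gamma)\le K\int_{\varepsilon/K}^\infty B_\gamma(t)\frac{dt}t.\tag{1.8}$$

*Thus, if $\xi$ satisfies (1.1), $\log D(\cdot,\gamma)$ is bounded by a multiple of $\xi$ if and only if $B_\gamma$ is. Moreover,*

$$\frac{w_\gamma}K\le\sup_\mu\int_0^\infty\sqrt{B_{\gamma,\mu}(\varepsilon)}\,d\varepsilon\le Kw_\gamma.\tag{1.9}$$

We return to (1.3). Say that a family of functions $\psi_{\gamma,\mu}$ *satisfies* (U) if

$$\lim_{\delta\to0}\ \sup_{\gamma,\mu}\int_0^\delta\sqrt{\psi_{\gamma,\mu}(\varepsilon)}\,d\varepsilon=0,\tag{U}$$

where $\gamma$ and $\mu$ range over the finitely supported probabilities on $\Omega$ and $\mathcal F$. The supremum is outside the integral, which is why bounds for individual measures are needed.

THEOREM 1.8. *Let $\mathcal F$ be a countable uniformly bounded class of measurable functions. Consider the following statements.*

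(i) *$S_{\gamma,\mu}(\varepsilon)\log\log(1/\varepsilon)$ satisfies* (U).

(ii) *$\mathcal F$ is a uniform Donsker class.*

(iii) *$B_{\gamma,\mu}$ satisfies* (U).

(iv) *$S_{\gamma,\mu}$ satisfies* (U).

*Then* (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii) $\Rightarrow$ (iv).

PROPOSITION 1.9. *Let $\varphi$ be positive and nonincreasing on $(0,1]$, with $\varphi(\varepsilon)=o(\log\log(1/\varepsilon))$ as $\varepsilon\to0$. There is a countable uniformly bounded class that is not uniform Donsker, although $S_{\gamma,\mu}\,\varphi$ satisfies* (U).

These conditions involve measures, so they are less explicit than (1.3). The examples (1.4) show that some information beyond $S_{\mathcal F}$ is unavoidable.

Several ideas come from earlier work. For binary classes, imposing a margin amounts to erasing entries, which produces a partial concept class [2]. Covers of general partial classes require a squared logarithm [3]. One logarithm suffices here because the margin is small compared with the separation. A VC dimension minimized over perturbations of a binary class is used in [5] for a different purpose.

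We count shattered configurations as in Pajor's lemma [10] and in [9, 11]. Lemma 3.1 is an integrated form, with margins, of the one-coordinate separation argument of [9]. A weighted count of shattered sets is used for binary packings in [7]. Lemma 3.3 is a volume form of the Sauer–Shelah lemma, in the line of [15, 10]. The random gauge used for boxes is the max-stable sketch (see [4]).

Chaining along the law of the maximizer is Fernique's idea (see [13], and [8] for a related rate–distortion formula). The recursion (2.6) is in the spirit of [12, Lemma 2.2] and [14]. The second inequality in (1.9) and the implication (ii) $\Rightarrow$ (iii) rely on the majorizing measure theorem.

**2. The chaining argument.** We begin with the easy inequalities. Let $\pi$ be a map from $Z$ to a set of $N$ measurable functions, and let $r_f=|f-\pi f|$. The tube of $f$ contains $\pi f$, and tubes that realize different subsets $A$ are disjoint. Hence

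$$d(r)\le b(r)\le\log_2N.\tag{2.1}$$

Taking for $\pi$ a nearest point map onto a maximal $\varepsilon$-separated subset of $Z$ gives $S_\gamma(\varepsilon)\le B_\gamma(\varepsilon)\le\log_2D(\varepsilon,\gamma)$. The constant margin $\varepsilon$ gives $S_\gamma(\varepsilon)\le S_{\mathcal F}(2\varepsilon)$. This proves Proposition 1.3 and the first inequality of (1.8).

The upper bounds for the entropy come from two packing principles, which are proved in Section 3.

PROPOSITION 2.1. *Let $Z\subset L_2(\gamma)$ be finite, nonempty and $100\eta$-separated, where $\eta>0$. Let $r$ be a margin with $\|r_f\|\le\eta$ for all $f\in Z$. Then*

$$\log\operatorname{card}Z\le12\int_{\eta/8}^\infty\min\big(d(r),S_Z(t)\big)\frac{dt}t.$$

PROPOSITION 2.2. *There is a universal constant $0<c_0<1$ with the following property. Let $Z\subset L_2(\gamma)$ be finite, nonempty, $\rho/8$-separated and contained in a ball of radius $\rho>0$. Let $r$ be a margin with $\|r_f\|\le c_0\rho$ for all $f\in Z$. Then $\log\operatorname{card}Z\le Kb(r)$.*

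PROOF OF THEOREM 1.4. Let $Z\subset\mathcal F$ be finite and $\varepsilon$-separated, let $\mu$ be uniform on $Z$, and let $r$ have size at most $\varepsilon/200$. The set $Z'=\{f;\ \|r_f\|\le\varepsilon/100\}$ contains more than half of $Z$. Thus

$$\operatorname{card}Z\le2\operatorname{card}Z'-1\le(\operatorname{card}Z')^2.$$

Applying Proposition 2.1 to $Z'$ and minimizing over $r$, we get

$$\log\operatorname{card}Z\le24\int_{\varepsilon/800}^\infty\min\big(S_{\gamma,\mu}(\varepsilon/200),S_Z(t)\big)\frac{dt}t.\tag{2.2}$$

This proves (1.5). It also proves (1.6), since $S_{\mathcal F}(t)=0$ for $t>\Delta$.

For $s,H,\alpha>0$ we have

$$\int_1^\infty\min(s,Hu^{-1/\alpha})\frac{du}u\le\alpha s\big(1+\log_+(H/s)\big)\le2\alpha s\log(e+H/s).\tag{2.3}$$

Under (1.1) we use this with $H=2\xi(\varepsilon/800)\le K(\alpha)\xi(\varepsilon)$, which gives the first inequality of (1.7). The second follows from $s\log(e+\xi(\varepsilon)/s)\le s+\xi(\varepsilon)$ and $s\le\xi(\varepsilon/100)\le K(\alpha)\xi(\varepsilon)$. $\square$

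PROOF OF COROLLARY 1.5. Let $\gamma$ and $\mu$ be uniform on the columns and on the rows, and let $n=S_{\gamma,\mu}(\sqrt\delta/200)$. By (2.2), $\log M\le24n\log(800/\sqrt\delta)$.

Take a maximal entry-disjoint family of $2^n\times n$ submatrices of the required kind, and let $r$ be the indicator of the entries they cover. A shattering with margin $r$ has its levels in $[0,1)$, so it uses only uncovered entries. By maximality, $d(r)<n$. Hence the size of $r$ exceeds $\sqrt\delta/200$. By the Cauchy–Schwarz inequality, the proportion of covered entries is at least the square of this size. $\square$

LEMMA 2.3. *We have $S_{\mathcal F}(t)\le K\sup_\gamma S_\gamma(t/400)$, where $\gamma$ ranges over the finitely supported probabilities.*

PROOF. Suppose that $x_1,\dots,x_n$ are $t$-shattered at levels $c_i$ by functions $f_A$, and let $\gamma$ be uniform on these points. By Hoeffding's inequality and a greedy choice, there are at least $e^{n/8}$ sets $A$ whose pairwise symmetric differences have cardinality at least $n/4$. Let $\mu$ be uniform on the corresponding functions $f_A$.

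Let $\bar f_A(x_i)=c_i+t1_{i\notin A}$, with $\bar f_A=0$ elsewhere, and let $\bar\mu$ be the corresponding uniform law. In any shattering by the $\bar f_A$, a value below the level at $x_i$ must be $c_i$, and a value above it must be $c_i+t$. The $f_A$ therefore shatter the same points with the same margin, and $S_{\gamma,\bar\mu}\le S_{\gamma,\mu}$. The $\bar f_A$ are $t/2$-separated and have uniform diameter at most $t$. So (2.2) gives $n/8\le24\log(1600)\,S_{\gamma,\mu}(t/400)$. $\square$

PROOF OF (1.8). Let $Z_0\subset\mathcal F$ be finite and $\varepsilon$-separated. Suppose that $Z\subset Z_0$ is $\rho/8$-separated and lies in a ball of radius $\rho$. Discarding fewer than half of its elements as in the proof of (2.2), and using Proposition 2.2, we get $\log\operatorname{card}Z\le KB_\gamma(c_0\rho/2)$. Hence the part of $Z_0$ in any ball of radius $\rho$ is covered by $\exp(KB_\gamma(c_0\rho/2))$ balls of radius $\rho/8$.

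Start from a ball of radius $8^J\varepsilon/3$ containing $Z_0$, and iterate down to radius $\varepsilon/3$. A ball of that radius contains at most one element of $Z_0$. Therefore

$$\log\operatorname{card}Z_0\le K\sum_{j\ge1}B_\gamma(c_08^j\varepsilon/6),$$

and (1.8) follows because $B_\gamma$ is nonincreasing. $\square$

To treat the Gaussian process we use approximation in the mean. For the rest of this section, $\Delta>0$ is a finite bound for the diameter of $\mathcal F$ in $L_2(\gamma)$, and $\ell(\varepsilon)=\log(2\Delta/\varepsilon)$. For $\mu$ with finite support $Z$, set

$$Q(\varepsilon)=Q_{\gamma,\mu}(\varepsilon)=\min\Big\{\log\operatorname{card}T;\ \emptyset\ne T\subset Z,\ \int\operatorname{dist}(f,T)\,d\mu(f)\le\varepsilon\Big\}.$$

Then $Q(\varepsilon)=0$ for $\varepsilon\ge\Delta$, and by (2.1),

$$S_{\gamma,\mu}\le B_{\gamma,\mu}\le Q_{\gamma,\mu}/\log2.\tag{2.4}$$

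LEMMA 2.4. *For $0<\varepsilon\le\Delta$,*

$$Q(300\varepsilon)\le12\int_{\varepsilon/8}^\infty\min\big(S_{\gamma,\mu}(\varepsilon),S_{\mathcal F}(t)\big)\frac{dt}t+\ell(\varepsilon),\tag{2.5}$$

$$Q(\varepsilon)\le Q(2\varepsilon)+KB_{\gamma,\mu}(c_0\varepsilon)+K\ell(\varepsilon).\tag{2.6}$$

PROOF. Let $r$ attain $S_{\gamma,\mu}(\varepsilon)$. For each $\eta=2^k\varepsilon\le\Delta$ with $k\ge0$, choose a maximal $100\eta$-separated subset of $\{f\in Z;\ \|r_f\|\le\eta\}$. Let $T$ be the union of these sets and of one point of $Z$. By Proposition 2.1, and since $2+\log_2(\Delta/\varepsilon)\le2\Delta/\varepsilon$, the number $\log\operatorname{card}T$ is at most the right-hand side of (2.5).

Let $\eta(f)$ be the least number $2^k\varepsilon$, $k\ge0$, that is at least $\|r_f\|$. Then

$$\operatorname{dist}(f,T)\le100\eta(f)\le100(\varepsilon+2\|r_f\|),$$

the first inequality being trivial if $\eta(f)>\Delta$. Integration gives (2.5).

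For (2.6), let $T$ attain $Q(2\varepsilon)$ and let $r$ attain $B_{\gamma,\mu}(c_0\varepsilon)$. For each $h\in T$ and each $\rho=2^k\varepsilon\le8\Delta$ with $k\ge0$, choose a maximal $\rho/8$-separated subset of

$$\{f\in Z;\ \|f-h\|\le\rho,\ \|r_f\|\le c_0\rho\}.$$

Let $T'$ be the union of $T$ and of these sets. By Proposition 2.2, $\log\operatorname{card}T'$ is at most the right-hand side of (2.6). Using for each $f$ the least admissible $\rho$, we find as before that

$$\operatorname{dist}(f,T')\le\tfrac18\big(\varepsilon+2\operatorname{dist}(f,T)+2\|r_f\|/c_0\big).$$

The integral of the right-hand side is at most $7\varepsilon/8$. $\square$

Let $\omega_\gamma(\delta)$ be the supremum over finite $Z\subset\mathcal F$ of

$$E\max\{G(f)-G(g);\ f,g\in Z,\ \|f-g\|\le\delta\}.$$

We use the majorizing measure theorem [13, Chapter 2] in the following form. A finite set $Z\subset L_2(\gamma)$ has subsets $T_j$, with $\operatorname{card}T_0=1$ and $\operatorname{card}T_j\le2^{2^j}$, such that

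$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(f,T_j)\le KE\max_{g\in Z}G(g)\qquad\text{for all }f\in Z.$$

LEMMA 2.5. *For $0<\delta\le\Delta$ and $\theta>0$,*

$$\omega_\gamma(\delta)\le K\sup_\mu\int_0^\delta\sqrt{Q_{\gamma,\mu}(\varepsilon)+\ell(\varepsilon)}\,d\varepsilon,\tag{2.7}$$

$$\sup_\mu\int_0^\delta\sqrt{Q_{\gamma,\mu}(\varepsilon)}\,d\varepsilon\le\delta\sqrt{\log D(\theta,\gamma)}+K\omega_\gamma(\theta).\tag{2.8}$$

PROOF. Let $v$ be a random element of $L_2(\gamma)$, possibly dependent on $G$. Suppose that it takes at most $N$ values, all of norm at most $\Delta$, and that $E\|v\|\le3\varepsilon$, where $\varepsilon\le\Delta$. For $u>0$,

$$|G(v)|\le u\|v\|+\sum_z\big(|G(z)|-u\|z\|\big)_+,$$

where $z$ runs over the values of $v$. Thus $E|G(v)|\le3u\varepsilon+N\Delta e^{-u^2/2}$. The choice $u^2=2\log(2N\Delta/\varepsilon)$ gives

$$E|G(v)|\le K\varepsilon\sqrt{\log N+\ell(\varepsilon)}.\tag{2.9}$$

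Fix $Z$, and let $(f,g)$ be a random pair attaining the maximum in the definition of $\omega_\gamma(\delta)$. Let $\mu$ be the law of $f$, and let $\varepsilon_k=2^{-k}\delta$. Let $f_k$ be a point nearest to $f$ in a set attaining $Q_{\gamma,\mu}(\varepsilon_k)$. Since $\mu$ has finite support, $\|f-f_k\|=0$ almost surely for large $k$.

For $k\ge1$, (2.9) applies to $f_k-f_{k-1}$, with $\varepsilon=\varepsilon_k$ and $\log N=2Q_{\gamma,\mu}(\varepsilon_k)$. Define $g_k$ in the same way from the law of $g$. Then (2.9) applies to $g_k-g_{k-1}$, and also to $f_0-g_0$ with $\varepsilon=\delta$. Summing these bounds and comparing the sums with integrals gives (2.7).

For (2.8), split the support of $\mu$ into at most $D(\theta,\gamma)$ pieces, each within distance $\theta$ of one of its elements. On each piece $E\max G\le\omega_\gamma(\theta)$. Apply the majorizing measure theorem to each piece, and let $T_j$ be the union of the sets obtained. The numbers $e_j=\int\operatorname{dist}(f,T_j)\,d\mu$ satisfy $\sum_j2^{j/2}e_j\le K\omega_\gamma(\theta)$. Using the least $j$ for which $e_j\le\varepsilon$, we see that

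$$\sqrt{Q(\varepsilon)}\le\sqrt{\log D(\theta,\gamma)}+\sum_{j\ge0}2^{(j+1)/2}1_{\varepsilon<e_j}.$$

Integration gives (2.8). $\square$

Write $q(\delta)=\int_0^\delta\sqrt Q$, which is finite. Taking square roots in (2.6) and integrating, we get for $\delta\le\Delta$

$$q(\delta)\le\frac12q(2\delta)+K\int_0^\delta\sqrt{B_{\gamma,\mu}}+K\int_0^\delta\sqrt\ell.\tag{2.10}$$

Since $q(2\Delta)=q(\Delta)$, it follows that

$$q(\Delta)\le K\int_0^\Delta\sqrt{B_{\gamma,\mu}}+K\Delta.\tag{2.11}$$

PROOF OF (1.9). We may assume that $\mathcal F$ is finite and that $\Delta$ is its diameter. (If the diameter is zero, all terms vanish.) Then $\omega_\gamma(\theta)=2w_\gamma$ for $\theta\ge\Delta$. The second inequality follows from (2.4) and (2.8), with $\delta=\Delta$ and $\theta=2\Delta$.

By (2.7) and (2.11), $w_\gamma\le K\sup_\mu\int\sqrt{B_{\gamma,\mu}}+K\Delta$. To absorb the last term, let $\mu$ be uniform on two functions $f,g$ at distance $\Delta$. If $r$ has size less than $\Delta/2$, then $|f-g|>r_f+r_g$ at some point, so $d(r)\ge1$. Hence $\int\sqrt{B_{\gamma,\mu}}\ge\Delta/2$ for this $\mu$. $\square$

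We now recall the criterion of Giné and Zinn [6, Theorem 2.3]. A countable uniformly bounded class of measurable functions is uniform Donsker if and only if

$$\sup_\gamma w_\gamma<\infty\qquad\text{and}\qquad\lim_{\delta\to0}\sup_\gamma\omega_\gamma(\delta)=0,\tag{2.12}$$

where $\gamma$ ranges over the finitely supported probabilities.

This settles the examples (1.4). For the first class, $\sup_\gamma w_\gamma$ is a multiple of $(\sum a_k^2)^{1/2}=\infty$. For the second, the Cauchy–Schwarz inequality bounds the expected supremum of $|G|$ over the functions with $n>N$ by $\sup_{n>N}a_n\sqrt n$. This tends to zero, and only finitely many functions have $n\le N$.

PROOF OF THEOREM 1.8. Let $\Delta>0$ bound the uniform diameter of $\mathcal F$. We first show that (ii) holds if and only if $Q_{\gamma,\mu}$ satisfies (U).

If $Q_{\gamma,\mu}$ satisfies (U), then $\int_0^\Delta\sqrt{Q_{\gamma,\mu}}$ is uniformly bounded by monotonicity, and (2.7) gives (2.12). Conversely, assume (2.12). Sudakov's inequality $\theta\sqrt{\log D(\theta,\gamma)}\le Kw_\gamma$ bounds $D(\theta,\gamma)$ uniformly in $\gamma$. We obtain (U) from (2.8) by letting first $\delta\to0$ and then $\theta\to0$.

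By (2.4), we conclude that (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv).

Assume (iii), and let $\bar q(\delta)=\sup_{\gamma,\mu}q(\delta)$. This is finite by (2.11) and the monotonicity of $B_{\gamma,\mu}$. By (2.10), $\bar q(0+)\le\bar q(0+)/2$. Thus $\bar q(0+)=0$, and (ii) holds.

Finally, assume (i). Then $S_{\gamma,\mu}(\varepsilon)\le\varepsilon^{-2}$ for all small $\varepsilon$, uniformly in $\gamma$ and $\mu$. By Lemma 2.3 and boundedness, there is a number $C$ such that $S_{\mathcal F}(t)\le Ct^{-2}$ for all $t>0$. Set $s=S_{\gamma,\mu}(\varepsilon)$ and $H=64C\varepsilon^{-2}$. By (2.3) with $\alpha=1/2$, the integral in (2.5) is at most

$$s\log(e+H/s)\le s\log(e\Lambda)+H/\Lambda$$

for every $\Lambda\ge1$. With $\Lambda=\log^4(1/\varepsilon)$ we obtain, for small $\varepsilon$,

$$\sqrt{Q(300\varepsilon)}\le K\sqrt{S_{\gamma,\mu}(\varepsilon)\log\log(1/\varepsilon)}+\frac{K\sqrt C}{\varepsilon\log^2(1/\varepsilon)}+\sqrt{\ell(\varepsilon)}.$$

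The last two terms are integrable at $0$ and do not depend on $\gamma$ or $\mu$. So $Q_{\gamma,\mu}$ satisfies (U), and (ii) holds. $\square$

**3. Proof of the packing principles.** To prove Proposition 2.1, we measure the set of all shattered configurations of points and pairs of levels. Separation gives a lower bound for this measure, and the shattering function gives an upper bound. The lower bound starts with a single coordinate.

LEMMA 3.1. *Let $X$ and $R\ge0$ be square integrable random variables. Then*

$$\iint_{a<b}\Big(\sqrt{P(X+R\le a)}+\sqrt{P(X-R\ge b)}-1\Big)_+da\,db\ \ge\ \frac{\operatorname{Var}X}{100}-8ER^2.$$

PROOF. Call the integral $J$, and let $\rho^2=ER^2$. Translating $X$ or changing its sign affects neither side. We may therefore assume that $0$ is a median of $X$ and that $2EX_+^2\ge EX^2\ge\operatorname{Var}X$. Set

$$U=(X+R-10\rho)_+,\qquad L=(X-R-10\rho)_+.$$

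For $0<s<t$ we have

$$P(L\ge t)\le P(U>s)\le P(X>0)+P(R>10\rho)\le0.51.$$

For $0\le p\le0.51$ we have $\sqrt p\ge1.4p$ and $\sqrt{1-p}\ge1-0.6p$. Hence, at $a=10\rho+s$ and $b=10\rho+t$, the integrand is at least $1.4P(L\ge t)-0.6P(U>s)$. Integrating over $0<2t/3<s<t$ gives

$$J\ge\frac7{30}EL^2-\frac3{20}EU^2.$$

Since $U\le L+2R$, we have $EU^2\le\frac54EL^2+20\rho^2$. Thus $J\ge EL^2/25-3\rho^2$. Since $X_+\le L+R+10\rho$, we also have

$$\operatorname{Var}X\le2EX_+^2\le4EL^2+484\rho^2.$$

The lemma follows from these two bounds. $\square$

Let $Y=\{(x,a,b);\ x\in\Omega,\ a<b\}$, with the measure $\nu=\gamma\otimes da\,db$. Fix a margin $r$ on a finite set $Z\subset L_2(\gamma)$. We say that $f$ is *low* at $y=(x,a,b)$ if $f(x)+r_f(x)\le a$, and *high* at $y$ if $f(x)-r_f(x)\ge b$.

Let $\mathcal T_n(Z)\subset Y^n$ be the set of $n$-tuples on which the members of $Z$ realize all $2^n$ patterns of low and high. Define

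$$\Phi_Z(\lambda)=\sum_{n\ge0}\frac{\lambda^n}{n!}\,\nu^{\otimes n}\big(\mathcal T_n(Z)\big),\qquad\lambda\ge0.$$

The term $n=0$ is $1$ if $Z\ne\emptyset$, and $\Phi_\emptyset=0$. The coefficients are finite because $\max_Zf-\min_Zf\in L_2(\gamma)$. They vanish for $n>d(r)$, so $\Phi_Z$ is a polynomial.

LEMMA 3.2. *Under the hypotheses of Proposition 2.1,*

$$\Phi_Z(\lambda)\ge\min\big(\sqrt{\operatorname{card}Z},\ e^{\lambda\eta^2}\big).$$

PROOF. We use induction on $N=\operatorname{card}Z$. The case $N=1$ is clear, so let $N\ge2$.

Let $Z_y^-$ and $Z_y^+$ be the sets of functions that are low and high at $y$, and let $p_y^\pm=\operatorname{card}Z_y^\pm/N$. The section of $\mathcal T_{n+1}(Z)$ at $y$ is $\mathcal T_n(Z_y^-)\cap\mathcal T_n(Z_y^+)$, and both of these sets lie in $\mathcal T_n(Z)$. By Fubini's theorem and inclusion–exclusion,

$$\Phi_Z'\ge\int\big(\Phi_{Z_y^-}+\Phi_{Z_y^+}-\Phi_Z\big)_+d\nu(y).\tag{3.1}$$

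If $f,f'$ are independent and uniform on $Z$, then

$$\int\operatorname{Var}f(x)\,d\gamma(x)=\tfrac12E\|f-f'\|^2\ge\tfrac14(100\eta)^2.$$

Applying Lemma 3.1 to $X=f(x)$ and $R=r_f(x)$, and integrating in $x$, we get

$$\int\Big(\sqrt{p_y^-}+\sqrt{p_y^+}-1\Big)_+d\nu(y)\ge25\eta^2-8\eta^2\ge\eta^2.\tag{3.2}$$

The integrand of (3.2) vanishes unless both $Z_y^\pm$ are nonempty. In that case both are proper subsets of $Z$. Let $\lambda_0=\log N/(2\eta^2)$. For $\lambda\le\lambda_0$, the induction hypothesis gives $\Phi_{Z_y^\pm}(\lambda)\ge\sqrt{p_y^\pm}\,e^{\lambda\eta^2}$ for such $y$.

Set $\psi(\lambda)=\Phi_Z(\lambda)-e^{\lambda\eta^2}$. By (3.1) and (3.2), $\psi'\ge0$ at every point of $[0,\lambda_0]$ where $\psi\le0$. Since $\psi(0)=0$, we have $\psi\ge0$ on $[0,\lambda_0]$. For $\lambda>\lambda_0$ we have $\Phi_Z(\lambda)\ge\Phi_Z(\lambda_0)\ge\sqrt N$. $\square$

We turn to the upper bound. Let $I$ be finite, $C\subset\mathbb R^I$ compact, $J\subset I$ and $t\ge0$. Denote by $C[J,t]$ the set of $c\in\mathbb R^J$ such that, for each $A\subset J$, some $z\in C$ satisfies $z_i\le c_i$ on $A$ and $z_i\ge c_i+t$ on $J\setminus A$. This set is compact. In dimension zero, a nonempty set has volume $1$.

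LEMMA 3.3. *For $t>0$,*

$$\operatorname{vol}C\le\sum_{J\subset I}t^{|I|-|J|}\operatorname{vol}C[J,t].$$

PROOF. We use induction on $|I|$, the case $I=\emptyset$ being trivial. Fix $k\in I$, and let $C^s$ be the section of $C$ at $z_k=s$.

Fix $J\subset I\setminus\{k\}$ and $c\in\mathbb R^J$. The compact set $\{s;\ c\in C^s[J,t]\}$ is empty unless $c\in C[J,t]$. If its least and greatest elements are $s_0$ and $s_1$, then $(c,u)\in C[J\cup\{k\},t]$ whenever $s_0\le u\le s_1-t$. Its measure is therefore at most $t$ plus the measure of the section of $C[J\cup\{k\},t]$ at $c$. Integrating in $c$ gives

$$\int\operatorname{vol}C^s[J,t]\,ds\le t\operatorname{vol}C[J,t]+\operatorname{vol}C[J\cup\{k\},t].$$

Now apply the induction hypothesis to each $C^s$ and integrate in $s$. $\square$

PROOF OF PROPOSITION 2.1. Fix $n\le d(r)$ and points $x_1,\dots,x_n$. Let $C=\{(f(x_i))_{i\le n};\ f\in Z\}$, and for $t>0$ let

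$$M(t)=\max_{I\subset\{1,\dots,n\}}t^{-|I|}\operatorname{vol}C[I,t].$$

For $J\subset I$ and $s\ge0$ we have $(C[I,s])[J,t]\subset C[J,t]$. Indeed, given $A\subset J$, first choose $c'\in C[I,s]$ that realizes $A$. Then choose $z\in C$ with $z\le c'$ on $A$ and $z\ge c'$ on $I\setminus A$. Lemma 3.3, applied to $C[I,s]$, therefore gives

$$\operatorname{vol}C[I,s]\le(2t)^{|I|}M(t).\tag{3.3}$$

If $t>0$ and $C[I,t]\ne\emptyset$, then $|I|\le\min(d(r),S_Z(t))$. Using (3.3) with $(t,2t)$ in place of $(s,t)$, we get

$$M(t)\le4^{\min(d(r),S_Z(t))}M(2t).$$

Since $M(t)=1$ for large $t$, it follows that

$$M(\eta/4)\le4^\Sigma,\qquad\text{where }\Sigma=\sum_{j\ge-2}\min\big(d(r),S_Z(2^j\eta)\big).$$

If $(x_i,a_i,b_i)_{i\le n}\in\mathcal T_n(Z)$, then both $(a_i)$ and $(b_i)$ belong to $C[\{1,\dots,n\},0]$. By (3.3), this set has volume at most $(\eta/2)^n4^\Sigma$. Integrating over $x_1,\dots,x_n$ gives

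$$\nu^{\otimes n}\big(\mathcal T_n(Z)\big)\le(\eta^2/4)^n\,16^\Sigma.$$

This also holds for $n>d(r)$, when the left-hand side is zero. Thus $\Phi_Z(\lambda)\le16^\Sigma e^{\lambda\eta^2/4}$.

Let $N=\operatorname{card}Z$ and $\lambda=\log N/(2\eta^2)$. Lemma 3.2 yields $N^{1/2}\le16^\Sigma N^{1/8}$, so $\log N\le8\Sigma$. Finally, by monotonicity,

$$\Sigma\log2\le\int_{\eta/8}^\infty\min\big(d(r),S_Z(t)\big)\frac{dt}t,$$

and $8/\log2\le12$. $\square$

PROOF OF PROPOSITION 2.2. We construct from $Z$ a class with values in $[1,2]$ and constant separation, to which Proposition 2.1 applies with no logarithmic loss.

Translations and dilations preserve boxes, so we may assume that the ball has center $0$ and that $\rho=1/2$. The number $b(r)$ does not depend on $\gamma$. By the law of large numbers, we can replace $\gamma$ by a probability with finite support $F$ for which

$$\|f\|\le1,\qquad\|r_f\|\le c_0,\qquad\|f-g\|\ge1/32\qquad(f,g\in Z,\ f\ne g).$$

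For a function $\phi$ on $F\times\{-1,1\}$, write $|\phi|_2^2=\sum_{x,s}\gamma(\{x\})\phi(x,s)^2$. Let $\tau(x,s)$ be independent positive random variables with $P(\tau(x,s)\ge t)=\exp(-\gamma(\{x\})t^2)$. For $\phi\ge0$ we then have

$$P(\phi\le\tau\text{ everywhere})=\exp(-|\phi|_2^2).\tag{3.4}$$

For a function $g$ on $\Omega$, let $\hat g(x,s)=(sg(x))_+$, so that $|\hat g|_2=\|g\|$. Set

$$N_\tau(g)=\max_{x,s}\frac{\hat g(x,s)}{\tau(x,s)},\qquad\tilde g(\tau)=\min\big(2,\max(1,N_\tau(g))\big).$$

We first check that the functions $\tilde f$, $f\in Z$, are separated in $L_2(P)$. Let $\theta=1/128$ and let $f\ne g$ be in $Z$. Since $\|f-g\|^2\le2|\hat f-\hat g|_2^2$, we may assume, after exchanging $f$ and $g$, that $|(\hat f-\hat g)_+|_2\ge2\theta$. The function $\phi=\hat f/(1+\theta)$ is within $\theta$ of $\hat f$. Hence $|(\phi-\hat g)_+|_2\ge\theta$, and so $|\max(\phi,\hat g)|_2^2\ge|\hat g|_2^2+\theta^2$. By (3.4),

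$$P\big(N_\tau(g)\le1,\ N_\tau(f)>1+\theta\big)=e^{-|\hat g|_2^2}-e^{-|\max(\phi,\hat g)|_2^2}\ge e^{-1}(1-e^{-\theta^2}).$$

On this event $\tilde f-\tilde g\ge\theta$. The functions $\tilde f$ are therefore $c_1$-separated, for a universal constant $0<c_1<1$.

Next, let

$$\tilde r_f(\tau)=\min\Big(1,\ \max_{x,s}\frac{r_f(x)}{\tau(x,s)}\Big).$$

If $g$ belongs to the tube of $f$, then $|\tilde g-\tilde f|\le\tilde r_f$. By (3.4), $P(\tilde r_f>t)\le2c_0^2/t^2$. Taking $t^2=c_0$ gives $E\tilde r_f^2\le3c_0$. We choose $c_0$ so that $\sqrt{3c_0}=c_1/100$. Since the functions $\tilde f$ take values in $[1,2]$, Proposition 2.1 yields

$$\log\operatorname{card}Z\le12\log(800/c_1)\,d(\tilde r).$$

It remains to show that $d(\tilde r)\le b(r)$. Suppose that $\tau_1,\dots,\tau_n$ are shattered with margin $\tilde r$ at levels $u_1,\dots,u_n$. Necessarily $1\le u_i<2$. Hence

$$W_i=\{g;\ \tilde g(\tau_i)\le u_i\}=\{g;\ -u_i\tau_i(x,-1)\le g(x)\le u_i\tau_i(x,1)\text{ for all }x\in F\}$$

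is a box. If $\tilde f(\tau_i)+\tilde r_f(\tau_i)\le u_i$, the tube of $f$ is contained in $W_i$. If $\tilde f(\tau_i)-\tilde r_f(\tau_i)>u_i$, it is disjoint from $W_i$. So $W_1,\dots,W_n$ are shattered with margin $r$. $\square$

**4. The iterated logarithm.** We prove Proposition 1.9 by placing a copy of the class of indicators of $k$ points at every node of a tree.

For $k\ge4$, let $\Omega_k=\{1,\dots,k\}^k$. A *node* is a word $u$ of length $0\le|u|<k$. For a word $v$, we write $[v]$ for the set of elements of $\Omega_k$ that begin with $v$. Set

$$\kappa_k=(\log k)^{-1/2},\qquad t_u=\kappa_kk^{-(|u|+1)/2}.$$

Let $\mathcal F_k$ consist of the functions

$$f=\sum_ut_u1_{[u\sigma(u)]},$$

where $\sigma$ is any map from the nodes to $\{1,\dots,k\}$. Let $\Omega$ be the disjoint union of the $\Omega_k$, and extend each function by zero. We take $\mathcal F=\bigcup_{k\in\mathcal K}\mathcal F_k$, for an infinite set $\mathcal K$ chosen below.

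If $\gamma$ is uniform on $\Omega_k$ and $g_1,\dots,g_k$ are independent standard normal variables, then

$$E\max_{f\in\mathcal F_k}G(f)=\sum_ut_uk^{-(|u|+1)/2}\,E\max_{i\le k}g_i=\kappa_kE\max_{i\le k}g_i\ge1/K.$$

On the other hand, $0\le f\le2\kappa_kk^{-1/2}$ for $f\in\mathcal F_k$. So the second condition of (2.12) fails, and $\mathcal F$ is not uniform Donsker.

Now let $\gamma$ be any probability on $\Omega$. For a node $u$ of $\Omega_k$, put $\beta_u=t_u\max_i\gamma([ui])^{1/2}$. We claim that

$$\sum_u\beta_u\le\tfrac52\kappa_k.\tag{4.1}$$

For a probability vector $(p_i)_{i\le k}$, let $z=\max_i\sqrt{p_i}-k^{-1/2}$. Then

$$\frac{z^2}2\le\frac12\sum_i\big(\sqrt{p_i}-k^{-1/2}\big)^2=1-\sum_i\sqrt{p_i/k}.$$

Since $z/\sqrt k\le z^2/2+1/(2k)$, we obtain

$$\max_i\sqrt{p_i/k}\le\frac3{2k}+1-\sum_i\sqrt{p_i/k}.$$

Let $H_j=k^{-j/2}\sum_{|v|=j}\gamma([v])^{1/2}$, which is at most $1$. For each node $u$ of length $j$ with $\gamma([u])>0$, use the last inequality with $p_i=\gamma([ui])/\gamma([u])$ and multiply by $k^{-j/2}\gamma([u])^{1/2}$. Summing over $u$ gives

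$$\frac1{\kappa_k}\sum_{|u|=j}\beta_u\le\frac3{2k}+H_j-H_{j+1}.$$

Summation over $j<k$ proves (4.1).

Arrange the $\beta_u$ in nonincreasing order $\beta_{(1)},\beta_{(2)},\dots$, followed by zeros. Let $n_k(\varepsilon)$ be the least $n\ge0$ with $4\sum_{l>n}\beta_{(l)}^2\le\varepsilon^2$. If $n_k(\varepsilon)\ge2^i$, then $\varepsilon\le2\sum_{j\ge i}2^{j/2}\beta_{(2^j)}$. Consequently,

$$\int_0^\infty\sqrt{n_k(\varepsilon)}\,d\varepsilon\le K\sum_{j\ge0}2^j\beta_{(2^j)}\le K\kappa_k.\tag{4.2}$$

Fix $\varepsilon$. For each $k\in\mathcal K$, retain the $n_k(\varepsilon)$ nodes of $\Omega_k$ with the largest $\beta_u$. By (4.1), their total number $n$ is finite. For $f\in\mathcal F$, let $\pi f$ be the part of its defining sum that comes from retained nodes, and let $r_f=f-\pi f$. At any point, the nonzero terms of $r_f$ are distinct terms of a geometric progression of ratio at most $1/2$. Their sum is at most twice the largest one. Thus $\|r_f\|^2\le4\sum_{l>n_k(\varepsilon)}\beta_{(l)}^2\le\varepsilon^2$ for $f\in\mathcal F_k$.

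Suppose that $m$ points are shattered with this margin. The functions $\pi f$ then have at least $2^m$ different restrictions to these points. Let $m_u$ be the number of sets $[ui]$ that contain one of the points. The term of $\pi f$ indexed by $u$ has at most $1+m_u$ possible restrictions. Also $\sum_u(m_u-1)_+\le m$, because the points span a forest with $m$ leaves. If $n\ge1$, the arithmetic–geometric mean inequality gives

$$2^m\le\prod_{u\text{ retained}}(1+m_u)\le(2+m/n)^n,$$

which forces $m\le2n$. If $n=0$, then $m=0$. Therefore, for every $\mu$,

$$S_{\gamma,\mu}(\varepsilon)\le2\sum_{k\in\mathcal K}n_k(\varepsilon).\tag{4.3}$$

Since $n_k\le k^k$ and $\varphi$ is nonincreasing, (4.2) gives

$$\int_0^1\sqrt{n_k\varphi}\le K\kappa_k\sqrt{\varphi(k^{-k})}+k^{k/2}\int_0^{k^{-k}}\sqrt\varphi=:\zeta_k.$$

The numbers $\zeta_k$ do not depend on $\gamma$. They tend to zero, because $\varphi(\varepsilon)=o(\log\log(1/\varepsilon))$ and $\log\log k^k\le2\log k$. Choose $\mathcal K$ infinite with $\sum_{k\in\mathcal K}\zeta_k<\infty$. By (4.3), for $\delta\le1$,

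$$\sup_{\gamma,\mu}\int_0^\delta\sqrt{S_{\gamma,\mu}\,\varphi}\le\sqrt2\sum_{k\in\mathcal K}\min\Big(\zeta_k,\ k^{k/2}\int_0^\delta\sqrt\varphi\Big).$$

The right-hand side tends to zero with $\delta$, by dominated convergence. $\square$
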